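# Posterior Consistency of Bayesian Inverse Regression with Finitely Many Replicates: A Sharp Threshold and an Arcsine Law for Circular β Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Bhattacharya proved consistency of the leave-one-out posterior of a covariate when the number $m$ of replicates tends to infinity, and concluded that no finite $m$ can suffice. We determine exactly when growing replication can be dropped, for $n$ covariates drawn from the circular $\beta$ ensemble with known $\beta$. These designs interpolate between independent sampling and a regular grid. For fixed $m$, under mild bounds on the predictive likelihood, the posterior is consistent in probability if and only if $\beta\ge2$. For $\beta>2$ its error has order $1/n$. At $\beta=2$ its error is $n^{-\tau+o(1)}$, where $\tau$ is random and asymptotically arcsine distributed. We extend these rates to growing $m$ and prove matching lower bounds for all procedures. For $\beta>2$, fixed $m$ and response distributions with a common component, we also find the exact exponent of the smallest probability of a gross error. It has a second transition at $\beta=8$.

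## 1. Introduction

In inverse regression a covariate is predicted from its responses. Bhattacharya (2013) turned this into a method of model assessment. Each covariate $x_i$ is removed in turn, and the leave-one-out cross-validation (LOO-CV) posteriors are combined into an inverse reference distribution (IRD).

Chatterjee and Bhattacharya (2020a) supplied an asymptotic theory for $n$ covariates with $m$ responses each. They use a data-dependent prior and a one-to-one regression function, and obtain consistency by letting first $n$ and then $m$ tend to infinity. Building on their 2017 paper, they conclude that consistency is unattainable for finite $m$. Their later work (2020b, 2020c) keeps the replicated setup for this purpose.

That conclusion overlooks a source of information, namely the covariates that were not removed. Under independent sampling these say nothing about $x_i$. On a regular grid they reveal it. We ask how much regularity of the design is needed to replace replication, and answer the question for the circular $\beta$ ensembles, in which $\beta>0$ measures the repulsion between design points.

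The prior for the missing covariate is its conditional law given the others. Suppose that the responses alone locate it to precision $h$, in the sense of Assumption 1 below. Typically $h=1$ for fixed $m$, and $h=m^{-1/2}$ in regular problems with growing $m$. We prove that, in probability, the posterior lies at the following distance from the truth.

| Design | Error for general $h$ | Error for $h=1$ |
|---|---|---|
| $\beta<2$ | of order $h$ | does not tend to zero |
| $\beta=2$, $nh\to\infty$ | $h\,(nh)^{-\tau+o(1)}$ | $n^{-\tau+o(1)}$ |
| $\beta>2$ | of order $\min(h,1/n)$ | of order $1/n$ |

Here $\tau$ has the arcsine law in the limit. If the true likelihood also has precision $h$, no procedure improves on any row, even with knowledge of the regression function. Thus at $\beta=2$ a single replicate gives consistency, yet no fixed polynomial rate holds with probability tending to one. For $\beta>2$, fixed $m$ and response distributions with a common component, we show that the smallest probability of a gross error is $n^{-\kappa+o(1)}$. The exponent is $\kappa=(\sqrt{\beta/2}-1)^2$ for $\beta\le8$ and $\kappa=\beta/4-1$ for $\beta\ge8$.

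The missing point cannot be found by looking for the largest gap. It leaves a hole of mean length $4\pi/n$, while for $\beta=2$ the largest gaps already have order $\sqrt{\log n}/n$ (Ben Arous and Bourgade, 2013). The information is spread over all scales.

Our prior is a power of a random characteristic polynomial, and the closest mathematical work concerns such polynomials. Lambert and Najnudel (2024) prove convergence of their subcritical powers to Gaussian multiplicative chaos. Our power is subcritical precisely when $\beta<2$. Their theorem therefore predicts the threshold, and could be used to derive inconsistency below it for fixed $m$. It does not cover $\beta\ge2$. Chhaibi, Madaule and Najnudel (2018) study the maximum of the polynomial, and Chhaibi, Méliot, Najnudel and Nikeghbali (2026) study its joint moments. Our Lemma 3.1 is a conditional bound, up to constants, of the latter kind.

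The rigidity results of Ghosh and Peres (2017) and Peres and Sly (2014) concern a different question, namely what can be inferred about a specified window, or whether a deletion can be detected. On trees, an analogous inference transition appears in the physics papers of Kim and Lamacraft (2024) and Gerbino et al. (2025). The latter find Brownian behaviour at criticality, and a front velocity of the same form as the first branch of $\kappa$. Both branches occur in the reliability function of orthogonal signalling (Gallager, 1968). We borrow Gallager's bounding technique, as well as the size-biasing idea of Lyons (1997). To our knowledge, the arcsine law, the optimal rates and the error exponent are new for the recovery of a deleted point of a $\beta$ ensemble, even without responses.

Section 2 describes the model. Section 3 recalls a representation of the design and derives two estimates, which Section 4 applies to the prior. The posterior rates are proved in Section 5 and the lower bounds in Section 6. Section 7 treats the IRD, and Section 8 concludes.

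## 2. Preliminaries and general setup

Let $\mathbb T=[0,2\pi)$, viewed as a circle with arc distance $d$. Fix $\beta>0$. The covariates $\mathbf X_n=(x_1,\dots,x_n)$ have joint density proportional to

$$\prod_{j<k}|e^{\mathrm ix_j}-e^{\mathrm ix_k}|^\beta. \tag{2.1}$$

Each $x_j$ is uniform on $\mathbb T$. For odd $n$, (2.1) is proportional to the D-optimality criterion of saturated trigonometric regression, raised to the power $\beta/2$. The case $\beta=2$ is the corresponding determinantal, or volume sampling, design (Dereziński, Warmuth and Hsu, 2022).

Given the covariates, the responses $y_{ij}$, $1\le j\le m$, are independent with densities $f_{\theta_0}(\cdot\mid x_i)$. We allow $m$ to depend on $n$. The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of covariates and responses, and limits are taken as $n\to\infty$.

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $\beta$ and other fixed parameters. They never depend on $n$, on running indices or on points of $\mathbb T$.

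### 2.1 The Bayesian inverse LOO-CV setup

By exchangeability the choice of the omitted index $i$ is immaterial. Write $x=x_i$, $N=n-1$ and $\mathbf y_i=(y_{i1},\dots,y_{im})$. Under (2.1), the conditional density of $x$ given the other covariates $\mathbf X_{n,-i}$ is proportional to

$$W(t)\propto\prod_{j\ne i}|e^{\mathrm it}-e^{\mathrm ix_j}|^\beta. \tag{2.2}$$

This is our prior for the unknown $\tilde x_i$. The normalization of $W$ is fixed in Section 3.

Give $\theta$ a prior independent of the design. Let $\pi_{-i}$ be its posterior, assumed proper, based on all data except $(x_i,\mathbf y_i)$. The LOO-CV posterior of $\tilde x_i$, given $\mathbf X_{n,-i}$ and all responses, is

$$\Pi(dt)\propto W(t)g(t)\,dt,\qquad g(t)=\int\prod_{j=1}^m f_\theta(y_{ij}\mid t)\,d\pi_{-i}(\theta). \tag{2.3}$$

The following assumption involves a deterministic sequence $h=h_n\in(0,1]$.

**Assumption 1.** For $K\ge1$, let $E_K$ be the event that some positive multiple $\bar g$ of $g$ satisfies

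$$K^{-1}\mathbf 1\{d(t,x)\le h/K\}\le\bar g(t)\le K\big(1+d(t,x)/h\big)^{-2}\quad\text{for all }t\in\mathbb T.$$

Then $\lim_{K\to\infty}\liminf_{n}\mathbb P(E_K)=1$.

For $h=1$, this only asks that $g$ near the truth be comparable to its maximum. It does not require a one-to-one regression function, and it holds trivially when $m=0$.

### 2.2 Examples of the above setup

**Lemma 2.1.** *Assumption 1 holds with $h=1$ in cases (a) and (b), and with $h=m^{-1/2}$ in case (c).*

*(a) The number $m$ is fixed and $\Theta$ is a separable metric space. For each $y$, $f_\theta(y\mid t)$ is bounded on $\Theta\times\mathbb T$ and continuous on $\Theta\times(0,2\pi)$. The posterior $\pi_{-i}$ is consistent at $\theta_0$ in probability.*

*(b) The number $m$ is fixed, and $0<\inf_{\theta,t}f_\theta(y\mid t)\le\sup_{\theta,t}f_\theta(y\mid t)<\infty$ for each $y$.*

*(c) We have $m\ge1$ and $y_{ij}\sim N(\eta(x_i),1)$. For some $\Lambda$, the true function satisfies $\Lambda^{-1}|t-t'|\le|\eta_0(t)-\eta_0(t')|\le\Lambda|t-t'|$ on $[0,2\pi)$. Moreover,*
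$$m\sup_t\int(\eta(t)-\eta_0(t))^2\,d\pi_{-i}(\eta)=O_P(1).$$

*In each case the assumption also holds for the prior $\delta_{\theta_0}$.*

*Proof.* (a) The likelihood of $\mathbf y_i$ is almost surely positive at $(\theta_0,x)$. Hence there is $\rho>0$, depending only on $(x,\mathbf y_i)$, such that the likelihood is at most $1/\rho$ everywhere, and at least $\rho$ when $\theta$ and $t$ are within $\rho$ of $\theta_0$ and $x$. The law of $(x,\mathbf y_i)$ does not depend on $n$, so $\rho$ can be taken constant outside an event of arbitrarily small probability. By consistency, the $\rho$-ball about $\theta_0$ has posterior mass at least $1/2$ with probability tending to one. Then $g\le1/\rho$ everywhere, and $g(t)\ge\rho/2$ for $d(t,x)\le\rho$.

(b) The ratio $\sup g/\inf g$ is bounded by a finite function of $\mathbf y_i$, whose law does not depend on $n$.

(c) Let $\bar y_i$ be the mean of $\mathbf y_i$, and put
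$$\Delta=\sqrt m\,|\bar y_i-\eta(t)|,\qquad \Delta'=\sqrt m\,\big(|\bar y_i-\eta_0(x)|+|\eta(t)-\eta_0(t)|\big).$$
Take $\bar g(t)=\int e^{-\Delta^2/2}d\pi_{-i}$, and note that $\sup_t\int\Delta'^2d\pi_{-i}=O_P(1)$. Since $d(t,x)/h\le\Lambda(\Delta+\Delta')$, we have
$$(1+d(t,x)/h)^2e^{-\Delta^2/2}\le C(1+\Delta'^2),$$
which gives the upper bound. If $x$ is farther than $1/K$ from the endpoints and $d(t,x)\le h/K$, then $\Delta\le\Lambda+\Delta'$. Jensen's inequality gives the lower bound.

The prior $\delta_{\theta_0}$ satisfies the conditions on $\pi_{-i}$ trivially. ∎

Case (b) covers Bernoulli, Poisson and known-variance Gaussian regression under any prior, parametric or not, whose mean functions take values in a fixed compact subinterval of the natural open range. Case (c) covers, for example, $\eta(t)=\theta t$ with $\theta_0\ne0$ and a flat prior, for every sequence $m$. Indeed, the posterior variance of $\theta$ and the sampling variance of its posterior mean both equal $1/(m\sum_{j\ne i}x_j^2)$.

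## 3. A briefing of the Killip–Nenciu representation

We use the following theorem of Killip and Nenciu (2004), in the form stated in Section 2.1 of Chhaibi, Madaule and Najnudel (2018).

*Under a law $\mathbb Q$, let $\alpha_0,\dots,\alpha_{N-1}$ be independent and rotation invariant, with $|\alpha_j|^2\sim\mathrm{Beta}(1,\beta(j+1)/2)$ for $j\le N-2$ and $|\alpha_{N-1}|=1$. Set $\Phi_0=\Phi_0^*=1$ and*
$$\Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad\Phi^*_{j+1}=\Phi_j^*-\alpha_jz\Phi_j.$$
*Then the zeros of $\Phi_N^*$ lie on the unit circle, and their arguments, in random order, have the law (2.1) with $N$ points.*

For $j<N$ we have $|\Phi_j|=|\Phi_j^*|>0$ on the circle. Thus $\zeta_j(t)=e^{\mathrm it}\Phi_j(e^{\mathrm it})/\Phi^*_j(e^{\mathrm it})$ has modulus one, and the recursion gives

$$\Phi_k^*(e^{\mathrm it})=\prod_{j<k}(1-\alpha_j\zeta_j(t)),\qquad
\zeta_{j+1}(t)=e^{\mathrm it}\zeta_j(t)\frac{1-\overline{\alpha_j\zeta_j(t)}}{1-\alpha_j\zeta_j(t)}\quad(j\le N-2). \tag{3.1}$$

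Let $\mathcal F_k=\sigma(\alpha_0,\dots,\alpha_{k-1})$. For $q\ge0$ define
$$c_j(q)=\mathbb E_{\mathbb Q}|1-\alpha_j|^q,\qquad M_{q,k}(t)=\frac{|\Phi_k^*(e^{\mathrm it})|^q}{\prod_{j<k}c_j(q)}.$$
By rotation invariance, $M_{q,k}(t)$ is a $\mathbb Q$-martingale in $k$ with mean one. We write $M_k=M_{\beta,k}$ and normalize (2.2) by taking $W=M_N$.

Uniformly for $|z|\le1$,
$$|1-z|^q=1-q\operatorname{Re}z+\tfrac{q^2}4|z|^2+\tfrac{q(q-2)}4\operatorname{Re}z^2+O(|z|^3). \tag{3.2}$$
For $1\le j\le N-2$, we have $v_j:=\mathbb E_{\mathbb Q}|\alpha_j|^2=2/(2+\beta(j+1))$ and $\mathbb E_{\mathbb Q}|\alpha_j|^3=O(j^{-3/2})$. Hence $c_j(q)=1+q^2/(2\beta j)+O(j^{-3/2})$. For every $j$ we also have $1\le c_j(q)\le2^q$, by Jensen's inequality and $\mathbb E_{\mathbb Q}\log|1-\alpha_j|=0$. Therefore, for $1\le k\le N$ and $\lambda>0$,

$$\prod_{j<k}c_j(q)\asymp k^{q^2/(2\beta)},\qquad M_{q,k}(t)^\lambda\asymp k^{\lambda(\lambda-1)q^2/(2\beta)}M_{\lambda q,k}(t). \tag{3.3}$$

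The next lemma says that, after step $k$, points at distance at least of order $1/k$ evolve independently as far as moments are concerned.

**Lemma 3.1.** *Fix $q_1,\dots,q_p>0$ and $\delta>0$. Let $0\le k<l\le N$, and let $t_1,\dots,t_p$ have pairwise distances at least $\delta/(k+1)$. Then, with deterministic constants,*
$$\mathbb E_{\mathbb Q}\Big[\prod_{a=1}^p\frac{M_{q_a,l}(t_a)}{M_{q_a,k}(t_a)}\,\Big|\,\mathcal F_k\Big]\asymp1.$$

*Proof.* The product equals $\prod_{k\le j<l}w_j$, where $w_j=\prod_a|1-\alpha_j\zeta_j(t_a)|^{q_a}/c_j(q_a)$. Write $\mathbb E_j$ for $\mathbb E_{\mathbb Q}[\,\cdot\mid\mathcal F_j]$. Jensen's inequality and the trivial upper bound give, for every $j$,
$$2^{-\sum q_a}\le\mathbb E_jw_j\le2^{\sum q_a}. \tag{3.4}$$

Put $u_j^{ab}=\zeta_j(t_a)\overline{\zeta_j(t_b)}$ and $\omega_{ab}=e^{\mathrm i(t_a-t_b)}$. Let $1\le j\le N-2$. Since
$$\mathbb E_j\big[\operatorname{Re}(\alpha_j\zeta_j(t_a))\operatorname{Re}(\alpha_j\zeta_j(t_b))\big]=\tfrac12v_j\operatorname{Re}u_j^{ab},$$
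the expansion (3.2) yields
$$\mathbb E_jw_j=1+\frac1{\beta j}\sum_{a<b}q_aq_b\operatorname{Re}u_j^{ab}+O(j^{-3/2}). \tag{3.5}$$

Uniformly for $|z|<1$, we have $(1-\bar z)/(1-z)=1+z-\bar z+O(|z|^2)$. By (3.1), the quantity $w_ju_{j+1}^{ab}/(\omega_{ab}u_j^{ab})$ is therefore the sum of $1$, a real-linear function of $\alpha_j$, and an error $O(|\alpha_j|^2+1/j)$. Consequently
$$\mathbb E_j[w_ju_{j+1}^{ab}]=\omega_{ab}u_j^{ab}+O(1/j). \tag{3.6}$$

We absorb the oscillating term of (3.5) into the corrector
$$H_j=1+\frac1{\beta j}\sum_{a<b}q_aq_b\operatorname{Re}\frac{u_j^{ab}}{1-\omega_{ab}}.$$
The separation of the points gives $|1-\omega_{ab}|^{-1}\le C(k+1)$. Using (3.5), (3.6) and $1+\omega/(1-\omega)=1/(1-\omega)$, we obtain
$$\mathbb E_j[w_jH_{j+1}]=H_j+O\big(j^{-3/2}+(k+1)j^{-2}\big).$$

Choose an integer constant $L$ so large that, for $j\ge j_0:=L(k+1)$, we have $|H_j-1|\le1/2$ and the last error is at most $1/4$ in modulus. These errors have bounded sum over $j\ge j_0$. Iterating conditional expectations gives, for $j_0\le j_1\le N-1$,
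$$\mathbb E_{j_0}\prod_{j_0\le j<j_1}w_j\asymp\mathbb E_{j_0}\Big[H_{j_1}\prod_{j_0\le j<j_1}w_j\Big]\asymp H_{j_0}\asymp1.$$

The steps $j=0$ and $j=N-1$, if present, cost bounded factors by (3.4). Each remaining step has $k\le j<j_0$ and costs $\exp(O(1/j))$ by (3.4) and (3.5). The product of these factors is bounded above and below. ∎

We also need a standard local form of Nikolskii's inequality.

**Lemma 3.2.** *Fix $q>0$ and $D\ge2$. Let $P$ be a polynomial of degree at most $k$, where $k\ge1$. Let $I$ be an arc of length at most $2\pi/k$ with midpoint $t_I$. Then*
$$\sup_{t\in I}|P(e^{\mathrm it})|^q\le Ck\int_{\mathbb T}|P(e^{\mathrm it})|^q(1+k\,d(t,t_I))^{-D}dt.$$
*In particular, $\mathbb E_{\mathbb Q}\sup_IM_{q,k}\le C$.*

*Proof.* By Bernstein's inequality, the modulus of a polynomial of degree at most $l$ is at least half its maximum on some arc of length $1/l$. So the maximum of its $q$-th power is at most $2^ql$ times the integral of that power.

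For $t'\in I$, apply this to $P(z)F(ze^{-\mathrm it'})^J$, where $F(z)=k^{-1}\sum_{j<k}z^j$ and $J=\lceil D/q\rceil$. We have $F(1)=1$ and
$$|F(e^{\mathrm i(t-t')})|\le C(1+k\,d(t,t'))^{-1}\le C(1+k\,d(t,t_I))^{-1}.$$
This proves the inequality. Taking expectations proves the last assertion. ∎

## 4. Some properties of the prior for $\tilde x_i$

By (2.1), we may realize $\mathbf X_{n,-i}$ as the arguments of the zeros of $\Phi_N^*$ under the law
$$\mathbb P(d\alpha,dx)=W(x)\,\mathbb Q(d\alpha)\,\frac{dx}{2\pi}. \tag{4.1}$$
The responses are then generated from the covariates.

Let $Z(A)=\int_AW(t)\,dt/2\pi$. For integers $s\ge0$ define
$$k_s=\min(2^s,N),\qquad R_s=2^{-s}M_{k_s}(x),$$
$$B_s=\{t:d(t,x)\le\pi2^{-s}\},\qquad A_s=B_s\setminus B_{s+1}.$$
Put $s_*=\lceil\log_2N\rceil$. For $s\ge s_*$ we have $k_s=N$ and $R_{s+1}=R_s/2$.

The following two lemmas show that $\log R_s$ has independent increments, and that $R_s$ measures the unnormalized prior mass at distance $2^{-s}$ from the truth.

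**Lemma 4.1.** *Under $\mathbb P$, the ratios $R_{s+1}/R_s$ are independent.*

*(a) For fixed $\lambda\ge-1$ and all $s\le s'$,*
$$\mathbb E(R_{s'}/R_s)^\lambda\le C\,2^{-\lambda(s'-s)}(k_{s'}/k_s)^{\beta\lambda(1+\lambda)/2}.$$

*(b) Let $\beta=2$, and let $\sigma=\sigma_n\ge0$ be integers with $\ell=s_*-\sigma\to\infty$. Then the process*
$$(2\ell\log2)^{-1/2}\log(R_{\sigma+\lfloor u\ell\rfloor}/R_\sigma),\qquad0\le u\le1,$$
*converges in law to standard Brownian motion.*

*Proof.* Condition on $x$ and put $\gamma_j=\alpha_j\zeta_j(x)$. These are the deformed coefficients of Bourgade, Nikeghbali and Rouault (2009), up to convention. Under $\mathbb Q$, rotation invariance shows that they are independent and distributed as the $\alpha_j$. The density in (4.1) factorizes as $\prod_j|1-\gamma_j|^\beta/c_j(\beta)$. So the $\gamma_j$ remain independent under $\mathbb P$, with laws that do not depend on $x$. This gives the independence, and also
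$$\mathbb E\Big(\frac{M_l(x)}{M_k(x)}\Big)^\lambda=\prod_{k\le j<l}\frac{c_j(\beta(1+\lambda))}{c_j(\beta)^{1+\lambda}}.$$
Part (a) follows from (3.3).

For (b), let $\xi_j=\log(|1-\gamma_j|^2/c_j(2))$ and $\varphi(z)=\log|1-z|^2$. Uniformly in the unit disc,
$$|1-z|^2\varphi=-2\operatorname{Re}z-\operatorname{Re}z^2+4(\operatorname{Re}z)^2+O(|z|^3),$$
$$|1-z|^2\varphi^2=4(\operatorname{Re}z)^2+O(|z|^3),\qquad|1-z|^2|\varphi|^3=O(|z|^3).$$
For $1\le j\le N-2$ we have $v_j=1/(j+2)$ and $c_j(2)=1+v_j$. Hence
$$\mathbb E\xi_j=\frac1j+O(j^{-3/2}),\qquad\operatorname{Var}\xi_j=\frac2j+O(j^{-3/2}),\qquad\mathbb E|\xi_j|^3=O(j^{-3/2}).$$
The last variable $\xi_{N-1}$ has a fixed law with finite moments.

For $\sigma\le s\le s_*$, the sum
$$\log(R_s/R_\sigma)=\sum_{k_\sigma\le j<k_s}\xi_j-(s-\sigma)\log2$$
therefore has mean $O(1)$ and variance $2(s-\sigma)\log2+O(1)$. The third absolute moments have bounded sum, so Lindeberg's condition holds. The invariance principle for independent triangular arrays (Prokhorov, 1956) proves (b). ∎

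**Lemma 4.2.** *Put $U_s=Z(A_s)/R_s$ and $V_s=Z(B_s)/R_s$. For all $s\ge0$ and $\epsilon>0$,*
$$\mathbb EU_s\le C,\qquad\mathbb P(V_s<\epsilon)\le C\epsilon.$$

*Proof.* Write $k=k_s$. Fix $x$ and $t\in A_s$. By (4.1),
$$\mathbb E\Big[\frac{W(t)}{M_k(x)}\,\Big|\,x\Big]=\mathbb E_{\mathbb Q}\Big[M_k(t)\,\frac{M_N(t)M_N(x)}{M_k(t)M_k(x)}\Big].$$
This equals one if $k=N$. Otherwise $d(t,x)\ge1/k$, and Lemma 3.1 bounds it by a constant. Integration over $A_s$ proves the first claim.

For the second, partition $\mathbb T$ into $2^{s+1}$ fixed arcs $I$ of equal length. The arc containing $x$ lies in $B_s$. By (4.1) and Lemma 3.2,
$$\mathbb P(V_s<\epsilon)\le\sum_I\mathbb E_{\mathbb Q}\Big[Z(I)\mathbf 1\big\{Z(I)<\epsilon2^{-s}\sup_IM_k\big\}\Big]\le\epsilon2^{-s}\sum_I\mathbb E_{\mathbb Q}\sup_IM_k\le C\epsilon.\qquad∎$$

## 5. Consistency of the LOO-CV posteriors

We say that $\Pi$ has *exact rate* $r_n$ if, for every $T_n\to\infty$,
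$$\Pi\{t:r_n/T_n\le d(t,x)\le T_nr_n\}\xrightarrow{P}1.$$

**Theorem 1.** *Assume the design (2.1) and Assumption 1.*

*(i) If $\beta<2$, or if $\beta=2$ and $nh$ is bounded, then $\Pi$ has exact rate $h$.*

*(ii) If $\beta>2$, then $\Pi$ has exact rate $\min(h,1/n)$.*

*(iii) If $\beta=2$ and $nh\to\infty$, then there are random variables $\tau_n$ such that, for every $\epsilon>0$,*
$$\Pi\Big\{t:\Big|\frac{\log(h/d(t,x))}{\log(nh)}-\tau_n\Big|>\epsilon\Big\}\xrightarrow{P}0,$$
*and $\mathbb P(\tau_n\le u)\to\frac2\pi\arcsin\sqrt u$ for $0\le u\le1$.*

*Proof.* Given $K\ge1$, let $\sigma$ be the least integer with $\pi2^{-\sigma}\le h/K$. On $A_s$ we have $d(t,x)/h\ge2^{\sigma-s}/(4K)$. Hence on the event $E_K$, the function $\bar g$ is at most $16K^34^{-(\sigma-s)_+}$ on $A_s$, and at least $1/K$ on $B_\sigma$. Put $\widehat R_s=4^{-(\sigma-s)_+}R_s$. On $E_K$, simultaneously for all $s\ge0$ and $r\ge\sigma$,
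$$\Pi(A_s)\le16K^4\,\frac{U_s\widehat R_s}{V_rR_r}. \tag{5.1}$$
Lemma 4.1(a) with $\lambda=-1$ gives
$$\mathbb E(\widehat R_s/R_\sigma)\le C2^{-(\sigma-s)},\qquad s\le\sigma. \tag{5.2}$$

*Parts (i) and (ii).* Keep $K$ fixed. Take $r=\sigma$ in (i) and $r=\max(\sigma,s_*)$ in (ii). Then $2^{-r}$ is comparable to the asserted rate, with constants depending on $K$. We claim that for some $\lambda\in(0,1)$,
$$\mathbb E(\widehat R_s/R_r)^\lambda\le C2^{-c|s-r|}\quad\text{for all }s\ge0. \tag{5.3}$$

In (i), the range $s\le\sigma$ follows from (5.2) and Jensen's inequality. For $s>\sigma$ and $\beta<2$, apply Lemma 4.1(a) with $\beta(1+\lambda)<2$, using $k_s/k_\sigma\le2^{s-\sigma}$. If $\beta=2$ and $nh$ is bounded, use $k_s/k_\sigma\le\max(1,nh)$ instead.

In (ii), choose $\lambda$ with $\beta(1-\lambda)>2$. For $s\ge r$ the ratio equals $2^{-(s-r)}$. For $\sigma\le s<r$ we have $k_r/k_s\ge2^{r-s-1}$, and Lemma 4.1(a) with exponent $-\lambda$ gives
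$$\mathbb E(R_s/R_r)^\lambda\le C2^{-\lambda(\beta(1-\lambda)/2-1)(r-s)}.$$
For $s<\sigma$, the factors $\widehat R_s/R_\sigma$ and $R_\sigma/R_r$ are independent, so we combine this bound with (5.2). This proves (5.3).

Subadditivity of $z\mapsto z^{\lambda/2}$, the Cauchy–Schwarz inequality and Lemma 4.2 now give
$$\mathbb E\Big(\sum_{|s-r|>T}U_s\widehat R_s/R_r\Big)^{\lambda/2}\le C2^{-cT/2}.$$
Also $1/V_r=O_P(1)$ by Lemma 4.2. By (5.1), the quantity $\mathbf 1_{E_K}\sum_{|s-r|>T}\Pi(A_s)$ tends to zero in probability along any sequence $T\to\infty$. Letting $K\to\infty$ proves (i) and (ii).

*Part (iii).* Take $K=\log(nh)$. The events $E_K$ increase with $K$, so $\mathbb P(E_K)\to1$. Moreover,
$$\ell:=s_*-\sigma=\log_2(nh)+O(\log K).$$
Let $r$ be the first maximizer of $R_s$ over $\sigma\le s\le s_*$, and set $\tau_n=(r-\sigma)/\ell$.

Brownian motion on $[0,1]$ almost surely has a unique maximizer, which lies in $(0,1)$ and has the arcsine law (Lévy's theorem; see Mörters and Peres, 2010). Lemma 4.1(b) therefore gives the limit law of $\tau_n$. It also shows that, with probability tending to one,
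$$R_s/R_r\le\exp(-\ell^{1/3}) \tag{5.4}$$
for $s\in\{\sigma,s_*\}$ and for all $s\in[\sigma,s_*]$ with $|s-r|>\epsilon\ell$. Indeed, the corresponding gaps below the Brownian maximum are almost surely positive, and $\ell^{1/3}=o(\sqrt\ell)$.

By Lemma 4.2 and a union bound, with probability tending to one, $U_s\le\ell^2$ and $V_s\ge\ell^{-2}$ for all $s\in[\sigma,s_*]$. The two outer sums
$$\sum_{s<\sigma}U_s\widehat R_s/R_\sigma,\qquad\sum_{s>s_*}U_sR_s/R_{s_*}$$
are $O_P(1)$. The first has bounded moment of order $1/2$, by (5.2) and Cauchy–Schwarz, and the second has bounded mean.

Substituting these bounds and (5.4) into (5.1), we find that with probability tending to one
$$\sum_{|s-r|>\epsilon\ell}\Pi(A_s)\le CK^4\ell^5\exp(-\ell^{1/3}).$$
The right side tends to zero because $K\asymp\ell$. Finally, $\log_2(h/d(t,x))=s-\sigma+O(\log K)$ on $A_s$. Since $\epsilon$ is arbitrary, (iii) follows. ∎

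**Corollary 1.** *Assume (2.1), and let Assumption 1 hold with $h=1$. Then $\Pi\{d(t,x)>\delta\}\to0$ in probability for every $\delta>0$ if and only if $\beta\ge2$.*

*Proof.* For $\beta>2$ use part (ii). For $\beta=2$ use part (iii), noting that the arcsine law has no atom at zero. For $\beta<2$, consistency would give a sequence $\delta_n\to0$ with $\Pi\{d(t,x)<\delta_n\}\to1$ in probability, contradicting part (i). ∎

## 6. Lower bounds for arbitrary procedures

A *predictor* $\hat x$ is any possibly randomized function of $\mathbf X_{n,-i}$ and all the responses. It may use $\theta_0$ and $\beta$. This includes a draw from the LOO-CV posterior under any prior, including priors that depend on these data.

### 6.1 Optimality of the rates and of the arcsine law

**Theorem 2.** *Assume (2.1), and let Assumption 1 hold for the prior $\delta_{\theta_0}$. Let $\hat x$ be any sequence of predictors.*

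*In cases (i) and (ii) of Theorem 1, with the rate $r_n$ given there, $\mathbb P(d(\hat x,x)\le\epsilon_nr_n)\to0$ whenever $\epsilon_n\to0$.*

*In case (iii), for $0\le u\le1$,*
$$\limsup_n\,\mathbb P\big(d(\hat x,x)\le h(nh)^{-u}\big)\le1-\frac2\pi\arcsin\sqrt u.$$

*Proof.* Let $\Pi_0$ be the posterior (2.3) for the prior $\delta_{\theta_0}$. It is the true conditional law of $x$ given the data and the randomization. If $B$ is the ball of radius $\varrho$ about $\hat x$, then
$$\mathbb P(x\in B,\ \Pi_0(B)\le\epsilon)=\mathbb E\big[\Pi_0(B)\mathbf 1\{\Pi_0(B)\le\epsilon\}\big]\le\epsilon.$$
When $x\in B$, every point of $B$ is within $2\varrho$ of $x$. Hence
$$\mathbb P(d(\hat x,x)\le\varrho)\le\epsilon+\mathbb P\big(\Pi_0\{d(t,x)\le2\varrho\}>\epsilon\big).$$

Apply Theorem 1 to $\Pi_0$. For $\varrho=\epsilon_nr_n$, the last probability tends to zero. For $\varrho=h(nh)^{-u}$, it is at most $\mathbb P(\tau_n\ge u-\epsilon)+o(1)$. Now let $\epsilon\to0$. ∎

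By Theorem 1(iii), a draw from $\Pi$ attains the arcsine bound for all $u$ at once.

### 6.2 The probability of a gross error

**Theorem 3.** *Assume (2.1) with $\beta>2$. Fix $m\ge0$ and $0<\delta<\pi/2$. Suppose that $f_{\theta_0}(y\mid t)\ge\underline f(y)$ for all $t$, where $\underline f\ge0$ has positive integral. Then*
$$n^{-\kappa-o(1)}\le\inf_{\hat x}\mathbb P(d(\hat x,x)>\delta)\le Cn^{-\kappa},\qquad
\kappa=\begin{cases}(\sqrt{\beta/2}-1)^2,&2<\beta\le8,\\ \beta/4-1,&\beta\ge8.\end{cases}$$
*The upper bound is attained by a draw from the prior (2.2).*

*Proof.* Put
$$\lambda=\max\big(\tfrac12,\sqrt{2/\beta}\big),\qquad q=\lambda\beta,\qquad\nu=\frac{q^2}{2\beta}\ge1.$$
Substituting either value of $\lambda$ shows that
$$-\kappa=(1-\lambda)\Big(\frac1\lambda-\frac\beta2\Big)=\beta\Big(\lambda-\frac12\Big)-1-2(\nu-1). \tag{6.1}$$
By (3.3),
$$W^\lambda\asymp N^{-\beta\lambda(1-\lambda)/2}M_{q,N}. \tag{6.2}$$

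*Upper bound.* Partition $\mathbb T$ into $N$ equal arcs, with midpoints $t_a$ and $Z$-masses $z_a$. Let $\sum_b'$ denote the sum over those $b$ with $d(t_a,t_b)\ge\delta/2$. By (4.1), for large $N$, a draw from the prior has error probability at most
$$\sum_a\mathbb E_{\mathbb Q}\Big[z_a\min\Big(1,\sum\nolimits_b'z_b/z_a\Big)\Big].$$

Put $\rho=1/\lambda-1\in(0,1]$, so that $1-\lambda\rho=\lambda$. Following Gallager, we use $\min(1,z)\le z^{\lambda\rho}$, subadditivity of $z^\lambda$, and Hölder's inequality. The error probability is then at most
$$\sum_a\mathbb E_{\mathbb Q}\Big[z_a^\lambda\Big(\sum\nolimits_b'z_b^\lambda\Big)^\rho\Big]\le\sum_a(\mathbb E_{\mathbb Q}z_a^\lambda)^{1-\rho}\Big(\sum\nolimits_b'\mathbb E_{\mathbb Q}z_a^\lambda z_b^\lambda\Big)^\rho. \tag{6.3}$$

Let $\mu=N^{-\lambda-\beta\lambda(1-\lambda)/2}$ and $D=2+2\nu$. By (6.2) and Lemma 3.2,
$$z_a^\lambda\le C\mu\int M_{q,N}(t)\,N(1+N\,d(t,t_a))^{-D}dt.$$
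Thus $\mathbb E_{\mathbb Q}z_a^\lambda\le C\mu$.

For $z_a^\lambda z_b^\lambda$ we obtain a double integral over $(t,t')$. The part with $d(t,t')\ge\delta/4$ contributes $O(\mu^2)$ in expectation, by Lemma 3.1. On the remainder, either $d(t,t_a)$ or $d(t',t_b)$ exceeds $\delta/8$, so the kernels have total mass $O(N^{1-D})$. There we use $\mathbb E_{\mathbb Q}M_{q,N}(t)M_{q,N}(t')\le CN^{2\nu}$, which follows from Cauchy–Schwarz and (3.3). Hence $\mathbb E_{\mathbb Q}z_a^\lambda z_b^\lambda\le C\mu^2$.

The right side of (6.3) is therefore at most $C(N\mu)^{1+\rho}$, which equals $CN^{-\kappa}$ by (6.1).

*Lower bound.* Choose arcs $J_1,J_2$ of positive length at distance greater than $2\delta$. Whatever its value, $\hat x$ is farther than $\delta$ from every point of one of them. Given $\mathbf X_{n,-i}$, the responses other than $\mathbf y_i$ are independent of $x$. Bounding the density of each $y_{ij}$ below by $\underline f$, and using (4.1), gives
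$$\mathbb P(d(\hat x,x)>\delta)\ge\Big(\int\underline f\Big)^m\,\mathbb E_{\mathbb Q}\min(Z(J_1),Z(J_2)). \tag{6.4}$$

We estimate this expectation by forcing both arcs to contain a plausible candidate for the missing point. Let $I_a$ be the middle half of $J_a$, and put $G_a=\int_{I_a}M_{q,N}(t)\,dt$. Let $\mathbb Q^*$ be the probability law of $(\alpha,t_1,t_2)$ proportional to
$$M_{q,N}(t_1)M_{q,N}(t_2)\,\mathbb Q(d\alpha)\,dt_1dt_2,\qquad t_a\in I_a.$$
Its normalizing constant is of order one by Lemma 3.1. Therefore
$$\mathbb E_{\mathbb Q}\min_aZ(J_a)\asymp\mathbb E^*\frac{\min_aZ(J_a)}{G_1G_2}. \tag{6.5}$$
Fix $0<\epsilon<1$. We prove three bounds, each holding for $a=1,2$ with $\mathbb Q^*$-probability tending to one. It suffices to treat $a=1$.

*Step 1.* For fixed $|\vartheta|\le1/2$, Lemma 3.1 on the steps after $k$ gives
$$\mathbb E^*M_{q,k}(t_1)^\vartheta\le C\sup_{t_1\in I_1,\,t_2\in I_2}\mathbb E_{\mathbb Q}\big[M_{q,k}(t_1)^{1+\vartheta}M_{q,k}(t_2)\big].$$
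By (3.3) and Lemma 3.1 on the first $k$ steps, this is at most $Ck^{\nu\vartheta(1+\vartheta)}$. Hence
$$\mathbb E^*\big(k^{-\nu}M_{q,k}(t_1)\big)^\vartheta\le CN^{\nu\vartheta^2}.$$
Apply Markov's inequality with $\vartheta=\pm\epsilon/(2\nu)$, and take a union bound over the $O(\log N)$ values of $k_s$. Outside an event of probability $O(N^{-\epsilon^2/(4\nu)}\log N)$,
$$N^{-\epsilon}k_s^\nu\le M_{q,k_s}(t_1)\le N^\epsilon k_s^\nu\quad\text{for all }s\ge0. \tag{6.6}$$

*Step 2.* Let $A_s'=\{t\in I_1:\pi2^{-s-1}<d(t,t_1)\le\pi2^{-s}\}$. For $t\in A_s'$,
$$\mathbb E_{\mathbb Q}\Big[M_{q,N}(t)M_{q,N}(t_2)\frac{M_{q,N}(t_1)}{M_{q,k_s}(t_1)}\Big]\le C\,\mathbb E_{\mathbb Q}\big[M_{q,k_s}(t)M_{q,k_s}(t_2)\big]\le C.$$
The first inequality is trivial if $k_s=N$, and otherwise is Lemma 3.1 with three points. The second is Lemma 3.1 with two points. Since $\nu\ge1$, it follows that
$$\mathbb E^*\sum_sk_s^\nu\int_{A_s'}\frac{M_{q,N}(t)}{M_{q,k_s}(t_1)}\,dt\le C\sum_s2^{-s}k_s^\nu\le CN^{\nu-1}\log N.$$
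Markov's inequality and (6.6) give
$$G_1\le N^{\nu-1+2\epsilon}. \tag{6.7}$$

*Step 3.* By (6.2) and (6.6), $W(t_1)\ge cN^{\beta(\lambda-1/2)-2\epsilon}$. The distance from $t_1$ to the complement of $J_1$ is bounded below. So Lemma 3.2 gives, for any fixed $D\ge2$,
$$W(t_1)\le CN\,Z(J_1)+CN^{1-D}Z(\mathbb T).$$
By Hölder's inequality and (3.3), $\mathbb E^*Z(\mathbb T)$ is at most a fixed power of $N$. For large $D$, the last term is therefore at most $N^{-2}$ with probability tending to one. This is negligible compared with the lower bound on $W(t_1)$, so
$$Z(J_1)\ge cN^{\beta(\lambda-1/2)-1-2\epsilon}. \tag{6.8}$$

By (6.7), (6.8) and (6.1), the right side of (6.5) is at least $cN^{-\kappa-6\epsilon}$ for large $N$. Together with (6.4), this completes the proof. ∎

The exponent $\kappa$ crosses one at $\beta=8$. Over a complete round of cross-validation, the smallest expected number of covariates missed by more than $\delta$ is $n^{1-\kappa+o(1)}$. It diverges for $2<\beta<8$ and tends to zero for $\beta>8$.

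## 7. Consistency of the IRD approach

Regard the covariates as numbers in $[0,2\pi)$. Let $E_\pi(\tilde x_i)$ and $V_\pi(\tilde x_i)$ be the LOO-CV posterior mean and variance. For fixed $\varepsilon>0$, Chatterjee and Bhattacharya (2020a) use the discrepancy
$$T_1(\mathbf X_n)=\frac1n\sum_{i=1}^n\frac{(x_i-E_\pi(\tilde x_i))^2}{V_\pi(\tilde x_i)+\varepsilon}.$$
The IRD is the law of $T_1(\tilde{\mathbf X}_n)$, in which each $x_i$ is replaced by a draw $\tilde x_i$ from its LOO-CV posterior.

**Theorem 4.** *Assume (2.1) with $\beta\ge2$. Let $m$ be fixed, and let Assumption 1 hold with $h=1$. Then $\mathbb E|T_1(\tilde{\mathbf X}_n)-T_1(\mathbf X_n)|\to0$.*

*Proof.* Corollary 1 gives $d(\tilde x_i,x_i)\to0$ in probability. Since $x_i$ is uniform, it is unlikely to be near an endpoint, so $|\tilde x_i-x_i|\to0$ in probability as well. Boundedness gives convergence in mean square. By exchangeability and the bias–variance identity,
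$$\mathbb E\big[T_1(\tilde{\mathbf X}_n)+T_1(\mathbf X_n)\big]\le\varepsilon^{-1}\mathbb E(\tilde x_i-x_i)^2\to0.\qquad∎$$

This result also limits what IRD consistency can mean. Theorems 1 and 4 use the responses only through Assumption 1 and exchangeability. In case (b) of Lemma 2.1, both remain valid when the responses come from any other fixed regression model on the same sample space. For $\beta\ge2$, the LOO-CV posteriors and the IRD are then consistent in the above sense even though the fitted model is wrong.

## 8. Conclusion

For circular $\beta$ designs, under the stated likelihood bounds, growing replication is necessary for LOO-CV consistency exactly when $\beta<2$. The prior mass at successive distances from the missing covariate is governed by the exponential of a random walk, whose drift changes sign at $\beta=2$. At that value, the posterior settles near the scale where the walk attains its maximum, and this produces the arcsine law. Theorems 2 and 3 show that no other prior or predictor improves the rates, the arcsine law or the error exponent.

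Our statements average over a one-dimensional random design of known law, and convergence is in probability. We have not treated unknown $\beta$, higher-dimensional covariates or other repulsive designs.
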